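# On the termination of a method for minimizing piecewise-concave functions over polytopes

Claude

*Autonomous unpublished manuscript*

We examine the theorem of Gaudioso, Giallombardo and Miglionico stating that their algorithm PCLM, which minimizes the maximum of finitely many concave functions over a polytope, always terminates. The theorem is false as stated. For every choice of the parameters, the algorithm can run forever on the maximum of two linear functions over a three-dimensional box. We prove termination, under the original assumptions on the problem, for two corrected algorithms. The first includes all the constraints in the direction-finding subproblem. Its termination proof is a single descent estimate, needs no Lipschitz constant, and bounds the number of subproblems explicitly. The second keeps the original subproblem and stopping test and adds restarts from faces of the polytope, so that its output has exactly the property claimed in the original theorem.

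*Key words:* Minmax problems; Piecewise-concave functions; Feasible directions; Jamming; Finite termination

*MSC subject classification:* 90C47; 65K05; 90C26

---

## 1. Introduction

We study the problem

$$\min_{x\in X} f(x),\qquad f(x)\triangleq\max_{i\in I}f_i(x),\tag{1}$$

called the Piecewise Concave Problem (PCP), under two standing assumptions:

- each $f_i:\mathbb R^n\to\mathbb R$, $i\in I=\{1,\dots,m\}$, is concave, and may be nonsmooth;
- $X=\{x\in\mathbb R^n : c_r^\top x\le b_r,\ r=1,\dots,p\}$ is nonempty and bounded.

Gaudioso, Giallombardo and Miglionico [3] proposed a bundle-type algorithm for (1), named PCLM. Their main result, [3, Theorem 1], says that from any feasible starting point PCLM meets its stopping test after finitely many steps. Our statements concern the manuscript [3]. We have not compared it with the journal version [4], and make no claim about the latter.

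**The theorem cannot be proved as stated, because it is false.** With the parameters used in the experiments of [3], PCLM never stops on the problem

$$\min\Big\{\max\{-x_1+2x_2+7x_3,\ x_1-x_2+x_3\} : x\in[0,1]^2\times[-1,1]\Big\}\tag{2}$$

when started at $(0,\ 0.0002,\ 0.0016)$. The proof in [3] uses a uniform positive lower bound on the accepted step-sizes. Such a bound is available after backtracking, but not when the boundary of $X$ cuts the first trial step short.

This kind of failure, known as jamming, is classical for feasible direction methods. Wolfe [8] gave a differentiable convex example, and the zigzag between two faces in our example follows his pattern. The standard remedies take into account the nearly active constraints, as in Zoutendijk [9], or all the constraints, as in Topkis and Veinott [7]. Proximal methods that minimize a model over the whole feasible set also do the latter; see [6] for a general nonsmooth framework. Moving to the face suggested by the nearly active constraints is another known device [2, 5]. For smooth problems, the link between reaching the right face and stationarity measured on the tangent cone is studied in [1].

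Our goal is a short and complete proof of termination once the algorithm has been corrected. We consider two corrections.

- PCLM-A applies the Topkis–Veinott remedy, which changes one line of PCLM. Its analysis is simpler than the argument in [3], since it needs no Lipschitz constant, no bound on the search directions and no reasoning by contradiction. Its stopping test, however, involves the inactive constraints too.
- PCLM-F adds restarts from faces. One further compactness argument gives the full conclusion of [3, Theorem 1], with the original stopping test.

Two ingredients come from [3] and are proved again here: a null step always finds a new component, and convexity of the model controls shortened steps. The simplification consists in bounding the decrease of $f$ from below by a multiple of the *length* of the step, with a factor that depends only on the stopping tolerance.

In §2 we describe PCLM and the two corrections. In §3 we prove the termination results. The counterexample is verified in §4, which is independent of §3. Conclusions are drawn in §5.

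## 2. Finding local minima of PCP

We may assume $\|c_r\|=1$ for every $r$. For $y\in X$ we denote the slacks by $s_r(y)\triangleq b_r-c_r^\top y$, and we set

$$I(y)\triangleq\{i: f_i(y)=f(y)\},\qquad R(y)\triangleq\{r:s_r(y)=0\},$$

$$T_X(y)\triangleq\{d: c_r^\top d\le 0,\ r\in R(y)\},\qquad \rho(y)\triangleq\min_{r\notin R(y)}s_r(y)>0,$$

where $\min\emptyset=+\infty$. By $\partial f_i(y)$ we denote the nonempty set of supergradients of $f_i$ at $y$, that is, of vectors $g$ with $f_i(y+d)\le f_i(y)+g^\top d$ for all $d$.

A *bundle* at the *center* $y$ is a set $J\subseteq I$ that meets $I(y)$, together with a vector $g_i\in\partial f_i(y)$ for each $i\in J$. It defines the model

$$h(d)\triangleq\max_{i\in J}\{g_i^\top d-\epsilon_i\},\qquad \epsilon_i\triangleq f(y)-f_i(y)\ge0.$$

The function $h$ is convex and $h(0)=0$. We call *cycle* the work that PCLM performs at one center.

---

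**Algorithm 1** Cycle$(y)$

**Input:** a center $y\in X$; parameters $\delta>0$, $\eta>0$, $\sigma\in(0,1)$

1. Select $i\in I(y)$ and $g_i\in\partial f_i(y)$, and set $J=\{i\}$.
2. Let $d$ minimize $h(d)+\frac12\|d\|^2$ over $T_X(y)$, and set $v=h(d)$.
3. If $v>-\delta$, **exit** with $y$. ▷ Stopping test
4. Set $t_{\max}=\max\{t:y+td\in X\}$ and $t=\min\{1,t_{\max}\}$.
5. If $f(y+td)\le f(y)+h(td)$, **return** $y^+=y+td$. ▷ Serious step
6. If $t\|d\|\le\eta$, select $i\in I(y+td)$ and $g_i\in\partial f_i(y)$, add them to the bundle, and go to 2. ▷ Null step
7. Replace $t$ by $\sigma t$ and go to 5. ▷ Backtracking

---

At Step 4 we have $h(d)<0$, so $d$ is a nonzero feasible direction and $0<t_{\max}<\infty$. We call a serious step *blocked* if $t=t_{\max}<1$.

**PCLM** starts from $y^0\in X$ and sets $y^{k+1}=\mathrm{Cycle}(y^k)$ until a cycle exits. This is [3, Algorithm 1] with its steps renumbered.

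**PCLM-A** is obtained by replacing $T_X(y)$ at Step 2 with its subset

$$X-y=\{d:c_r^\top d\le s_r(y),\ r=1,\dots,p\}.$$

**PCLM-F** leaves Algorithm 1 unchanged. It uses the nested faces obtained by sorting the slacks at $y$:

$$F_r(y)\triangleq\{z\in X: s_q(z)=0\text{ for all } q \text{ with } s_q(y)\le s_r(y)\},\qquad r=1,\dots,p.$$

---

**Algorithm 2** PCLM-F

**Input:** $y^0\in X$ and the parameters of Algorithm 1. The method stops as soon as any cycle exits, and outputs the center of that cycle.

For $k=0,1,\dots$:

1. Compute $y^+=\mathrm{Cycle}(y^k)$.
2. If this step is not blocked, set $y^{k+1}=y^+$.
3. Otherwise, project $y^k$ onto each nonempty $F_r(y^k)$, and run a cycle from each projection $z$ with $f(z)\le f(y^0)$. Let $y^{k+1}$ have the least value of $f$ among $y^+$ and the points returned by these cycles.

---

An iteration of Algorithm 2 runs at most $p+1$ cycles. If $X$ is a box, each projection just moves some coordinates to their bounds.

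## 3. Termination properties

The results of this section hold for arbitrary selections of indices and supergradients. We set

$$\kappa\triangleq\sqrt{\delta/2},\qquad \gamma\triangleq\min\{\delta,\ \kappa\sigma\eta\},\qquad \Delta\triangleq f(y^0)-\min_X f.$$

The number $\Delta$ is finite because $f$ is continuous and $X$ is compact.

**Lemma 1.** *With either $T_X(y)$ or $X-y$ at Step 2, a cycle is finite and solves at most $m$ subproblems. If it ends with a serious step, then*

$$f(y)-f(y^+)\ge\begin{cases}\gamma&\text{if the step is not blocked,}\\ \kappa\rho(y)&\text{if it is blocked.}\end{cases}$$

*Proof.* Each line search is finite, since backtracking eventually gives $t\|d\|\le\eta$. If some $i\in J$ belongs to $I(y+td)$, then

$$f(y+td)=f_i(y+td)\le f_i(y)+tg_i^\top d\le f(y)+h(td),$$

and the step is serious. Hence every null step adds a new index to $J$, which proves the first claim.

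At a serious step we have $-v\ge\delta$. Comparing $d$ with $0$ at Step 2 also gives $-v\ge\frac12\|d\|^2$. The geometric mean of these two bounds is $-v\ge\kappa\|d\|$. Since $h$ is convex, $h(0)=0$ and $t\le1$, we obtain

$$f(y)-f(y^+)\ge-h(td)\ge-tv\ge\max\{\delta t,\ \kappa t\|d\|\}.\tag{3}$$

If the step is not blocked, then either $t=1$, or $t$ comes from backtracking, in which case $t\|d\|>\sigma\eta$. If it is blocked, some constraint $r$ with $c_r^\top d>0$ is active at $y^+$. Then $r\notin R(y)$, and so $t\|d\|\ge tc_r^\top d=s_r(y)\ge\rho(y)$. In each case (3) gives the stated bound. $\square$

**Theorem 1.** *For any $y^0\in X$, PCLM-A terminates at a point satisfying its stopping test $v>-\delta$, after solving at most $m(1+\Delta/\gamma)$ subproblems.*

*Proof.* Since $y+d\in X$, we have $t_{\max}\ge1$ and no step is blocked. By Lemma 1 there are at most $\Delta/\gamma$ serious steps. Hence there are at most $1+\Delta/\gamma$ cycles, each finite and with at most $m$ subproblems. $\square$

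**Remark 1.** The same count shows that the uncorrected PCLM makes at most $\Delta/\gamma$ serious steps that are not blocked. A run of PCLM therefore terminates if and only if it makes finitely many blocked steps.

We now recover the conclusion of [3, Theorem 1] with the original subproblem.

**Theorem 2.** *For any $y^0\in X$, PCLM-F terminates after finitely many steps at a point $y\in X$ with $f(y)\le f(y^0)$, where the subproblem over $T_X(y)$ gives $v>-\delta$.*

*Proof.* Every cycle is finite and has a center of value at most $f(y^0)$, so it suffices to show that some cycle exits. Suppose none does. By Lemma 1, $f(y^k)$ decreases strictly, and Step 3 of Algorithm 2 is executed for all large $k$. Let $\bar y$ be a cluster point of $\{y^k\}$. The whole sequence $f(y^k)$ converges to $f(\bar y)<f(y^0)$. From now on, $k$ runs along a subsequence with $y^k\to\bar y$.

Let $z^k$ be the projection of $y^k$ onto

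$$F\triangleq\{z\in X:s_r(z)=0,\ r\in R(\bar y)\}.$$

Since $\bar y\in F$, we have $z^k\to\bar y$. Thus $f(z^k)\le f(y^0)$ and $R(z^k)=R(\bar y)$ for large $k$, and consequently $\rho(z^k)\to\rho(\bar y)$.

If $R(\bar y)=\emptyset$, then $z^k=y^k$. Otherwise, for large $k$, the constraints in $R(\bar y)$ have strictly smaller slacks at $y^k$ than all the others, so $F$ is one of the faces $F_r(y^k)$. In both cases, for large $k$, iteration $k$ runs a cycle from $z^k$, and Lemma 1 gives

$$f(y^{k+1})\le f(z^k)-\min\{\gamma,\ \kappa\rho(z^k)\}.$$

In the limit we get $f(\bar y)\le f(\bar y)-\min\{\gamma,\kappa\rho(\bar y)\}<f(\bar y)$, a contradiction. $\square$

As in [3], the stopping test certifies approximate stationarity. Let $L$ be a common Lipschitz constant of $f_1,\dots,f_m$ on $X$. It exists because finite concave functions on $\mathbb R^n$ are Lipschitz on compact sets.

**Corollary 1.** *Let $y$ be the output of PCLM-F or PCLM-A, with final bundle $J$. Set $K=R(y)$ for PCLM-F and $K=\{1,\dots,p\}$ for PCLM-A. Then $\epsilon_i\le2L\eta$ for all $i\in J$, and there are $\lambda_i\ge0$ with $\sum_{i\in J}\lambda_i=1$ and $\mu_r\ge0$ such that*

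$$\Big\|\sum_{i\in J}\lambda_ig_i+\sum_{r\in K}\mu_rc_r\Big\|^2+\sum_{i\in J}\lambda_i\epsilon_i+\sum_{r\in K}\mu_rs_r(y)<\delta.\tag{4}$$

*Proof.* The final pair $(d,v)$ minimizes $v+\frac12\|d\|^2$ subject to the linear constraints $g_i^\top d-\epsilon_i\le v$, $i\in J$, and $c_r^\top d\le s_r(y)$, $r\in K$. Its Karush–Kuhn–Tucker multipliers satisfy $\sum\lambda_i=1$ and $-d=\sum\lambda_ig_i+\sum\mu_rc_r$. By complementarity,

$$-v=\sum\lambda_i(\epsilon_i-g_i^\top d)=\|d\|^2+\sum\lambda_i\epsilon_i+\sum\mu_rs_r(y),$$

so the stopping test gives (4).

The first index of the bundle has $\epsilon_i=0$. Every other index is active at some $x\in X$ with $\|x-y\|\le\eta$, whence

$$\epsilon_i=\big(f(y)-f(x)\big)+\big(f_i(x)-f_i(y)\big)\le2L\eta.\qquad\square$$

**Remark 2.** For PCLM-F this yields the condition in [3, Corollary 1], except that there $L$ is defined as the Lipschitz constant of $f$. The change is necessary. Take $X=[-1,1]$, $f_1(x)=-x$ and $f_2(x)=\min\{0,Mx\}$ with $M>0$, so that $f$ is 1-Lipschitz. Let $\delta\le1$ and start at $-a$, where $0<a<\min\{\delta,\sigma\eta\}$. The first direction is $d=1$ and leads to a null step. The second is $d=a$, with $v=-a$, and the cycle exits. The final bundle has $\epsilon_2=(M+1)a$, which can be arbitrarily large.

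## 4. An instance on which PCLM does not terminate

**Theorem 3.** *For all $\delta>0$, $\eta>0$ and $\sigma\in(0,1)$, there are two linear functions on $\mathbb R^3$, a box $X$ and a point $y^0\in X$ for which the run of PCLM is uniquely determined and infinite. Its centers converge to a point at which $f$ has a feasible descent direction.*

*Proof.* Assume first that $\delta\le3$, and consider problem (2). The gradients of its components are

$$g_1=(-1,2,7),\qquad g_2=(1,-1,1).$$

For $0<52u\le\min\{1,\sigma\eta\}$ define

$$P(u)=(0,2u,16u),\qquad Q(u)=(u,0,9u).$$

The pair $(f_1,f_2)$ equals $(116u,14u)$ at $P(u)$ and $(62u,10u)$ at $Q(u)$. A cycle at either point therefore begins with $J=\{1\}$. We show that PCLM moves from $P(u)$ to $Q(u)$, and from there to $P(u/2)$.

*The cycle at $P(u)$.* The tangent cone is $\{d:d_1\ge0\}$. Hence $d=-g_1=(1,-2,-7)$, $v=-54$ and $t_{\max}=u$. The first trial point is $Q(u)$. It is accepted, because

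$$f(Q(u))=62u=f(P(u))+h(ud).$$

*The first subproblem at $y=Q(u)$.* The tangent cone is $\{d:d_2\ge0\}$. Projecting $-g_1$ onto it gives $d=(1,0,-7)$, $v=-50$ and $t_{\max}=(1+9u)/7$. The first trial step-size exceeds $1/7$, and any later one exceeds $\sigma\eta/\sqrt{50}$. So every trial step-size satisfies $44t>\min\{1,\sigma\eta\}\ge52u$, and

$$f_2(y+td)=10u-6t>62u-50t=f_1(y+td)=f(y)+h(td).$$

All trial points are rejected. The line search ends with a null step, which adds the index $2$ with $\epsilon_2=52u$.

*The second subproblem at $y=Q(u)$.* The model is now

$$h(d)=\max\{g_1^\top d,\ g_2^\top d-52u\}.$$

The function $g_2^\top d-52u+\frac12\|d\|^2$ is a lower bound for the objective of Step 2. Its unconstrained minimizer $d=-g_2=(-1,1,-1)$ lies in the tangent cone. The bound is tight there, since

$$g_1^\top d=-4\le-3-52u=g_2^\top d-52u.$$

Thus $d=-g_2$ solves the subproblem, with $v=-3-52u$ and $t_{\max}=u$. The first trial point is $(0,u,8u)=P(u/2)$. We have $h(ud)=\max\{-4u,-55u\}=-4u$, so this point is accepted:

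$$f(P(u/2))=58u=f(Q(u))+h(ud).$$

In all three subproblems $v<-3\le-\delta$, so the stopping test fails. Every selection is forced, and $u/2$ again satisfies the condition imposed on $u$. By induction, the run from $P(u)$ has the infinite sequence of centers

$$P(u),\ Q(u),\ P(u/2),\ Q(u/2),\ P(u/4),\ \dots$$

These converge to the origin, where $(0,0,-1)$ is a feasible descent direction because $f(0,0,-t)=-t$ for $t\ge0$.

For $\delta>3$, choose $\alpha>0$ with $\delta/\alpha^2\le3$, and replace $f_i$ by $\alpha f_i$ and $X$ by $\alpha X$. Passing from the center $y$ to $\alpha y$ multiplies $g_i$ and $d$ by $\alpha$. It multiplies $\epsilon_i$, $v$ and both sides of the test at Step 5 by $\alpha^2$, and leaves $t_{\max}$ unchanged. Runs on the scaled problem are therefore scaled copies of runs on (2) with parameters $(\delta/\alpha^2,\eta/\alpha,\sigma)$, to which the first case applies. $\square$

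The experiments in [3] use $\delta=10^{-4}$, $\eta=10^{-2}$ and $\sigma=0.7$. For these values $u=10^{-4}$ is admissible, and gives the starting point quoted in §1.

**Remark 3.** The failure does not come from the form of the stopping test. On problem (2), at every center of the run, each vector $\sum\lambda_ig_i+\sum_{r\in R(y)}\mu_rc_r$ with $\lambda\ge0$ and $\sum\lambda_i=1$ has third coordinate at least $1$. For $\delta\le1$, no center satisfies (4) with $K=R(y)$.

**Remark 4.** For problem (2) and $\delta\le3$, the failure occurs on an open set of starting points, namely

$$(\tau,\ 2u-2\tau,\ 16u+w-7\tau),\qquad 0<\tau<u,\quad w>0,\quad 52u+6w<\min\{1,\sigma\eta\}.$$

The first cycle follows $-g_1$ to $Q(u)+(0,0,w)$. The calculation above then repeats with $\epsilon_2=52u+6w$, and the centers converge to $(0,0,w)$.

## 5. Conclusions

The termination theorem of [3] fails for PCLM as written, even for two linear components over a box. The only obstruction is an infinite sequence of steps cut short by the boundary. Requiring $y+d\in X$ in the subproblem removes such steps, and termination with an explicit bound then follows from estimate (3). If the original subproblem and stopping test are to be kept, restarts from faces give the originally claimed conclusion with no further assumption on the problem.
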